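# A Short Stability Proof for Adaptive Event-triggered Control of Strict-feedback Systems With Time-varying Parameters

Claude

*Autonomous unpublished manuscript*

## Summary

This article gives a short proof of the stability theorem of Tan, Wu and Liu for their adaptive event-triggered controller, with one misprint corrected. The plant is in strict-feedback form, its time-varying parameters have an unknown bound, and its control coefficient has a known sign and upper bound and stays away from zero. One identity and one inequality between the two tuning functions replace both recursive Lyapunov analyses. Neither congealed parameters nor Barbalat's lemma is needed. For every initial state, and under the sign conditions that the design imposes on the initial estimates, all signals are bounded, the state tends to zero, the estimates converge, and Zeno behavior is excluded. The proof also closes a gap concerning boundedness of the input. Two further assertions of the original article, that all internal signals tend to zero and that the inter-event times have a uniform positive lower bound, are shown to be false in general.

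**Keywords:** adaptive control, event-triggered control, time-varying parameters, tuning functions

## 1 Introduction

An event-triggered controller sends a new value to the actuator only when the held value has become too inaccurate. For strict-feedback systems with constant unknown parameters, Xing et al. [2] combined such a rule with adaptive backstepping [3]. For time-varying parameters and continuous actuation, Chen and Astolfi [4] developed the *congelation of variables* method, which splits each parameter into a constant and a fluctuation of known size. Ye and Song extended this method to prescribed transient behavior [5] and to fluctuations of unknown size [6].

Tan, Wu and Liu [1] joined these two lines of work. Their Theorem 1 asserts global stabilization without Zeno behavior for a controller with three adaptive laws and two families of tuning functions. Their proof, the only one known to us, runs one Lyapunov recursion for the constant part of the parameter and another for the fluctuation. It then decomposes the input term and ends with Barbalat's lemma.

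A shorter proof faces three difficulties: i) the cross terms of both families of tuning functions must be cancelled; ii) the feedback gain tends to infinity along every solution, so a bounded state does not by itself give a bounded input, as is assumed in [1]; and iii) convergence and the exclusion of Zeno behavior cannot rest on the global derivative bounds used in [1].

We address the first by treating two of the estimates as one vector. The cross terms then cancel by the skew symmetry familiar from the classical tuning-function design [3]. Next, we observe that the second tuning function dominates the norm of the first. This absorbs the whole unknown parameter without splitting it. It also shows that the estimates converge, from which convergence of the state follows without any bound on the input. The input is bounded last.

Dominating an uncertainty by an adaptive scalar is an established idea; see Jiang and Praly [7] and Lin and Qian [8]. Hou, Deng and Duan [9] bound the derivative of $|z|^2$ by derivatives of monotone gains, as we do, for a different controller without triggering. In [5], convergence of the estimates is derived from integrability of their rates. Both [5] and [9] obtain convergence of the state from Barbalat's lemma.

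The contributions are as follows.

- The stability theorem is proved for the controller of [1] itself, in every order $n$ and with no tuning restriction, without induction on Lyapunov functions. Remark 2 identifies the one misprint that we correct.
- Boundedness of the input is proved despite the unbounded feedback gain.
- The meaning of the theorem is settled. Its phrase about convergence to zero holds for the states, errors and virtual controls, but fails in general for the estimates and the input.

Section 2 describes the plant and the trigger. Section 3 states the controller and derives the Lyapunov inequality. Section 4 proves the theorem, Section 5 gives an example, and Section 6 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $|\cdot|_{\mathsf F}$ is the Frobenius norm. We write $\underline x_i=[x_1,\dots,x_i]^\top$ and $x=\underline x_n$, and similarly for $z$. The last standard basis vector of $\mathbb R^n$ is $e_n$. Empty sums are zero. Relations involving time derivatives hold almost everywhere.

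## 2 System description and preliminaries

### 2.1 Problem formulation

The plant is

$$
\begin{cases}
\dot x_i=x_{i+1}+\phi_i^\top(\underline x_i)\theta(t), & 1\le i<n,\\
\dot x_n=b(t)u+\phi_n^\top(x)\theta(t),
\end{cases}\tag{1}
$$

where each $\phi_i:\mathbb R^i\to\mathbb R^q$ is smooth and $\phi_i(0)=0$.

**Assumption 1.** The function $\theta$ is piecewise continuous, and $|\theta(t)|\le M$ for an unknown constant $M$.

**Assumption 2.** The function $b$ is measurable and has a known constant sign. There are an unknown constant $\ell_b$ of that sign and a known constant $\bar b$ with $0<|\ell_b|\le|b(t)|\le\bar b$.

**Remark 1.** These are the assumptions of [1]. Lying in an unknown compact set is the same as having an unknown bound, and measurability of $b$ is implicit there.

**Lemma 1** (Hadamard). *If $f(y,p)$ is smooth and $f(0,p)=0$ for all $p$, then $f(y,p)=W^\top(y,p)\,y$ for a smooth $W$.*

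*Proof:* Take $W^\top=\int_0^1\frac{\partial f}{\partial y}(ry,p)\,dr$. ∎

### 2.2 Event-triggering mechanism

Given a continuous designed input $u_e$ and a threshold $\gamma_u>0$, set $t_1=0$ and

$$
u(t)=u_e(t_k)\ \text{ on }[t_k,t_{k+1}),\qquad
t_{k+1}=\inf\{t>t_k:|u_e(t)-u_e(t_k)|\ge\gamma_u\},\tag{2}
$$

with $\inf\emptyset=\infty$. By continuity, $t_{k+1}>t_k$ and

$$
|u-u_e|\le\gamma_u,\qquad |u_e(t_{k+1})-u_e(t_k)|=\gamma_u\quad\text{if }t_{k+1}<\infty.\tag{3}
$$

Zeno behavior means that some bounded time interval contains infinitely many events.

## 3 Event-triggered controller design

### 3.1 The controller in compact form

Fix a symmetric matrix $\Gamma\succ0$ and positive constants $k_i,\gamma_\delta,\gamma_\rho,\epsilon,\xi$. The estimates are $\hat\theta\in\mathbb R^q$ and $\hat\delta,\hat\rho\in\mathbb R$. Put $p=[\hat\theta^\top,\hat\delta]^\top$ and $\alpha_0=z_0=0$. For $i=1,\dots,n$, define

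$$
\begin{aligned}
z_i&=x_i-\alpha_{i-1}, &
\omega_i&=\phi_i-\sum_{j<i}\frac{\partial\alpha_{i-1}}{\partial x_j}\phi_j=W_i^\top\underline z_i,\\
m_i&=\tfrac12\big(|W_i|_{\mathsf F}^2+n+1-i\big), &
\lambda_i&=k_i+\hat\delta m_i+\frac1{2\epsilon}.
\end{aligned}\tag{4}
$$

With the scalars

$$
B_{ij}=\frac{\partial\alpha_{i-1}}{\partial p}\begin{bmatrix}\Gamma\omega_j\\ \gamma_\delta m_jz_j\end{bmatrix},
$$

set

$$
\begin{aligned}
F_i&=z_{i-1}+\omega_i^\top\hat\theta-\sum_{j<i}\frac{\partial\alpha_{i-1}}{\partial x_j}x_{j+1}-\sum_{j\le i}B_{ij}z_j-\sum_{j<i}B_{ji}z_j,\\
\alpha_i&=-F_i-\lambda_iz_i\qquad(i<n).
\end{aligned}\tag{5}
$$

These definitions are well posed. Suppose that each $\alpha_j$ with $j<i$ is smooth in $(\underline x_j,p)$ and vanishes at $\underline x_j=0$. Then $(\underline x_i,p)\mapsto(\underline z_i,p)$ is a triangular global diffeomorphism, and $\underline x_i=0$ exactly when $\underline z_i=0$. Since $\omega_i$ vanishes there, Lemma 1 provides a smooth $W_i$. Hence $F_i$ and $\alpha_i$ are smooth in $(\underline x_i,p)$ and vanish there too. Likewise, $F_n=\bar F^\top z$ for a smooth $\bar F(x,p)$. Any smooth choices of $W_i(\underline x_i,p)$ and $\bar F(x,p)$ are allowed.

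Let $c=\bar b\gamma_u$, $\sigma=e^{-\xi t}$ and $s=\sqrt{z_n^2+\sigma^2}$. The designed input is given by

$$
\bar\Omega=\bar F+\frac cs\,e_n,\qquad
\mathcal K=\lambda_n+\frac\epsilon2|\bar\Omega|^2,\qquad
\bar u=-\mathcal Kz_n,\qquad u_e=\hat\rho\,\bar u.\tag{6}
$$

With the tuning functions $\tau_\theta=\sum_i\omega_iz_i$ and $\tau_\delta=\sum_im_iz_i^2$, the adaptive laws are

$$
\dot{\hat\theta}=\Gamma\tau_\theta,\qquad
\dot{\hat\delta}=\gamma_\delta\tau_\delta,\qquad
\dot{\hat\rho}=\gamma_\rho\operatorname{sgn}(\ell_b)\mathcal Kz_n^2.\tag{7}
$$

They are initialized with

$$
\hat\delta(0)\ge0,\qquad \operatorname{sgn}(\ell_b)\hat\rho(0)\ge0.\tag{8}
$$

**Remark 2.** This is the controller of [1], where $\hat\delta$ and $\epsilon$ are written $\hat\delta_\theta$ and $\epsilon_\Omega$. Expanding $B_{ij}$ in (5) gives the virtual controls [1, (39), (43), (47)]. The function $\Omega$ in [1, (57)] equals $F_n+cz_n/s$. Its factor $\bar\Omega$ in (6) has the form produced by Hadamard's formula, which is also the form used in the example of [1]. The first condition in (8) is implicit in the assertion $\mathcal K>0$ in [1, Section 3.3], and the second is imposed there.

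For $n\ge4$, the square bracket in [1, (44), (47)] contains an extra summand $1/\epsilon_\Omega$. We treat it as a misprint, since the calculations [1, (46), (51)] are carried out without it. Formula (5) is the controller analyzed in those calculations. For $n\le3$ the term does not occur.

### 3.2 Lyapunov inequality by skew symmetry and domination

Changing the signs of $b,\ell_b,\hat\rho,u_e,u$ together preserves the closed loop, so we assume $b>0$. By (7) and (8), $\hat\delta$ is nonnegative and nondecreasing. Thus $\mathcal K>0$, and $\hat\rho$ is also nonnegative and nondecreasing.

*The identity.* Write $x_{n+1}=bu$. By (7), $\frac{\partial\alpha_{i-1}}{\partial p}\dot p=\sum_{j=1}^nB_{ij}z_j$. Differentiating $z_i$ and using the definition of $F_i$ therefore gives

$$
\dot z_i=x_{i+1}+F_i-z_{i-1}+\omega_i^\top(\theta-\hat\theta)+\sum_{j<i}B_{ji}z_j-\sum_{j>i}B_{ij}z_j.\tag{9}
$$

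For $i<n$ we have $x_{i+1}+F_i=z_{i+1}-\lambda_iz_i$. Multiply (9) by $z_i$ and sum over $i$. Each product $z_iz_{i+1}$, and each $B_{ij}z_iz_j$ with $i<j$, appears once with each sign. Hence

$$
z^\top\dot z=-\sum_{i<n}\lambda_iz_i^2+(\theta-\hat\theta)^\top\tau_\theta+z_n(bu+F_n).\tag{10}
$$

*The feedback path.* Since $\sum_i|\underline z_i|^2=\sum_i(n+1-i)z_i^2$,

$$
|\tau_\theta|\le\sum_i|W_i|_{\mathsf F}|z_i||\underline z_i|
\le\frac12\sum_i\big(|W_i|_{\mathsf F}^2z_i^2+|\underline z_i|^2\big)=\tau_\delta.\tag{11}
$$

In particular, $\theta^\top\tau_\theta\le M\tau_\delta$.

*The input path.* By (3) and (6), $z_nbu\le-\ell_b\hat\rho\mathcal Kz_n^2+c|z_n|$. Also $|z_n|\le s=(z_n^2+\sigma^2)/s\le z_n^2/s+\sigma$, which is the soft sign inequality of [10]. Using (6) and then Young's inequality, we obtain

$$
\begin{aligned}
z_n(bu+F_n)&\le-\ell_b\hat\rho\mathcal Kz_n^2+z_n\bar\Omega^\top z+c\sigma\\
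&\le(1-\ell_b\hat\rho)\mathcal Kz_n^2-\lambda_nz_n^2+\frac{|z|^2}{2\epsilon}+c\sigma.
\end{aligned}
$$

Insert both bounds into (10), and use $\sum_i\lambda_iz_i^2\ge\hat\delta\tau_\delta+|z|^2/(2\epsilon)$. This gives

$$
z^\top\dot z\le-\hat\theta^\top\tau_\theta+(M-\hat\delta)\tau_\delta+(1-\ell_b\hat\rho)\mathcal Kz_n^2+c\sigma.\tag{12}
$$

By (7) and $\dot\sigma=-\xi\sigma$, every term on the right is a time derivative. Thus (12) says exactly that

$$
V=\frac{|z|^2}2+\frac{\hat\theta^\top\Gamma^{-1}\hat\theta}2+\frac{(\hat\delta-M)^2}{2\gamma_\delta}+\frac{(\ell_b\hat\rho-1)^2}{2\ell_b\gamma_\rho}+\frac{c\sigma}\xi
\quad\text{is nonincreasing.}\tag{13}
$$

Apart from its last term, $V$ is the Lyapunov function of [1] with the nominal parameter replaced by $0$ and the radius by $M$.

## 4 Stability analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold. For any $x(0)$ and $\hat\theta(0)$, and any $\hat\delta(0),\hat\rho(0)$ satisfying (8), the closed loop (1), (2), (4)–(7) has the following properties.*

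1. *There is a unique solution on $[0,\infty)$, and Zeno behavior does not occur. The signals $x,z,\alpha_i,\hat\theta,\hat\delta,\hat\rho$ are bounded, uniformly over bounded sets of initial data and over all $\theta(\cdot),b(\cdot)$ with the same $M,\ell_b,\bar b$.*
2. *The signals $x,z,\alpha_i$ tend to zero, and $\hat\theta,\hat\delta,\hat\rho$ have finite limits.*
3. *The inputs $\bar u,u_e,u$ are bounded on $[0,\infty)$.*

*Proof:* As before, assume $b>0$.

*Step 1: existence and exclusion of Zeno behavior.* Let $X=(x,p,\hat\rho)$. Between events $u$ is constant, so $X$ satisfies an equation that is measurable in $t$, and locally bounded and locally Lipschitz in $X$ uniformly on bounded time intervals. Joining its unique Carathéodory solutions gives a solution on a maximal interval $[0,T)$. If $T<\infty$, then either $X$ is unbounded or events accumulate at $T$.

The inequality $V(t)\le V(0)$ bounds $z,p,\hat\rho$ with the stated uniformity. It therefore bounds every continuous function of $(z,p)$, including $x$ and the $\alpha_i$.

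Suppose $T<\infty$. The input $u_e$ is a smooth function of $(t,X)$, and $(t,X)$ stays in a compact set. Hence $u_e$, $u$, $\dot X$ and $\dot u_e$ are, in turn, bounded on $[0,T)$. If $|\dot u_e|\le\mu$ there, then (3) separates events by at least $\gamma_u/\mu$, so they cannot accumulate. Thus $T=\infty$, which proves property 1.

*Step 2: convergence.* The functions $V,\hat\delta,\hat\rho$ are monotone and bounded, so they converge. In particular, $\tau_\delta=\dot{\hat\delta}/\gamma_\delta$ is integrable. By (11), $|\dot{\hat\theta}|\le|\Gamma|\tau_\delta$, so $\hat\theta$ converges too. Formula (13) now shows that $|z|^2$ has a limit. This limit is zero, because $|z|^2\le2\tau_\delta$ is integrable. Finally, $x$ and the $\alpha_i$ are continuous in $(z,p)$ and vanish at $z=0$, so they tend to zero.

*Step 3: the input.* If $\hat\rho\equiv0$, then $z_n\equiv0$ by (7), and all three inputs vanish. Otherwise $\hat\rho$ has a positive limit. By (3), (9) and Step 1,

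$$
\dot z_n=-b\hat\rho\mathcal Kz_n+d(t)
$$

with $d$ bounded. By Step 2, $s\to0$, so

$$
s^2\mathcal K=s^2\lambda_n+\frac\epsilon2|s\bar F+ce_n|^2\longrightarrow\frac{\epsilon c^2}2>0.\tag{14}
$$

Put $\eta=z_n/\sigma^2$. Since $s^2/\sigma^2=1+z_n\eta$,

$$
s^2\dot\eta=d-\big(b\hat\rho\,s^2\mathcal K-2\xi s^2-d\,z_n\big)\eta.
$$

For large $t$, the bracket exceeds some constant $a>0$. From then on, $|\eta|$ decreases whenever it exceeds $\sup|d|/a$, so $\eta$ is bounded. By (14), $|\bar u|=\sigma^2\mathcal K|\eta|\le s^2\mathcal K|\eta|$ is bounded. Hence $u_e=\hat\rho\bar u$ and $u$ are bounded. ∎

**Remark 3.** The proof is unchanged if $\Gamma=0$, $\hat\theta\equiv0$, and the second term of $V$ is deleted. Thus the two scalar estimates $\hat\delta$ and $\hat\rho$ already suffice, for every $q$.

The theorem in [1] defines its stability claim by saying that all internal signals are bounded and tend to zero. Its proof also asserts that $\bar u\to0$ and that the inter-event times have a uniform positive lower bound. The next result, which is not needed for Theorem 1, shows that the parts of these assertions omitted above are false.

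**Proposition 1.** *Assume the hypotheses of Theorem 1. If $x(0)\ne0$, then $\hat\delta$ has a positive limit. If $u_e(0)\notin\gamma_u\mathbb Z$, then there are infinitely many events, $t_{k+1}-t_k\to0$, and none of $u,u_e,\bar u$ converges.*

*Proof:* If $x(0)\ne0$, then $\tau_\delta(0)>0$, and the first claim follows from (7) and (8).

By (3), $u$ takes its values in $u_e(0)+\gamma_u\mathbb Z$. Under the second hypothesis, $|u|\ge\nu:=\operatorname{dist}(u_e(0),\gamma_u\mathbb Z)>0$. Since $x\to0$, we have $|\phi_n^\top\theta|\le|\ell_b|\nu/2$ at all large times. If $t$ is large and $(t,t')$ contains no event, then $bu$ has constant sign there, and (1) gives

$$
\tfrac12|\ell_b|\nu\,(t'-t)\le|x_n(t')-x_n(t)|\le2\sup_{r\ge t}|x_n(r)|.
$$

The right side tends to zero as $t\to\infty$. Hence events never cease, and their spacing tends to zero. By (3), neither $u$ nor $u_e$ converges. Since $\hat\rho$ converges and $u_e=\hat\rho\bar u$, neither does $\bar u$. ∎

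**Remark 4.** If $z_n(0)\ne0$, then $u_e(0)\notin\gamma_u\mathbb Z$ for all but countably many $\hat\rho(0)$. The behavior in Proposition 1 is therefore typical. It is consistent with the absence of Zeno behavior, since $t_k\to\infty$.

## 5 Numerical example

Consider the plant from [1, Section 5],

$$
\dot x_1=x_2+\theta(t)x_1^2,\qquad \dot x_2=b(t)u,
$$

with any $\theta$ and $b>0$ satisfying Assumptions 1 and 2 for $\bar b=3.1$. Let $A=\partial\alpha_1/\partial x_1$. In (4)–(6) we may take

$$
W_1=x_1,\qquad W_2=[-Ax_1,\ 0]^\top,\qquad \bar F=[1+A\lambda_1-B_{21},\ -A-B_{22}]^\top.
$$

Use the design constants of [1]: $k_1=0.65$, $k_2=0.05$, $\epsilon=5$, $\Gamma=\gamma_\delta=\gamma_\rho=0.01$ and $\gamma_u=0.1$, with any $\xi>0$. The initial data are $x(0)=[1,-4]^\top$, $\hat\theta(0)=\hat\delta(0)=0$ and $\hat\rho(0)=0.4$. Direct evaluation at $t=0$ gives

$$
z_2=-3.25,\qquad \bar F\approx[0.47,\ 0.7194]^\top,\qquad \mathcal K\approx2.3449,\qquad u_e\approx3.0483.
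$$

By Theorem 1, the state tends to zero and the input is bounded. By Proposition 1 and its proof, $|u(t)|>0.048$ for all $t$, and the inter-event times tend to zero.

## 6 Concluding remarks

The stability theorem of Tan, Wu and Liu rests on the identity (10) and the domination inequality (11). Monotonicity gives convergence of the estimates and then of the state, and a scalar comparison bounds the input. The controller is free of Zeno behavior, but it typically transmits at a rate that grows without bound. It would be of interest to modify the trigger so that the same argument also yields a uniform positive inter-event time.
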